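# Universality of the reduced state of trapped fermions on all submacroscopic scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the ground state of $N$ non-interacting fermions in a one-dimensional trap, in the semiclassical limit, and a measurable subsystem holding about $n$ particles. After an explicit change of coordinate, its reduced density matrix is within trace distance $O(n/N)$ of the sine-kernel state in the bulk, and within $O(((n+1)/N)^{1/3})$ of the Airy-kernel state near a simple turning point. The potential has to be $C^2$, respectively $C^3$, only on a fixed interval around the subsystem. The full counting statistics, each cumulant and the entanglement entropy are thus universal, up to vanishing additive errors, whenever $n=o(N)$. In the bulk of a smooth single well no change of coordinate extends this range. For smooth convex traps of power-law growth the same bounds hold, with an extra term $\ln N/N$, at every fixed time after the gas is released.

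---

Ultracold fermions can be held in traps of adjustable shape, and quantum gas microscopes record the positions of the individual atoms [1]. One snapshot gives the particle numbers of all regions at once. Their distribution, the full counting statistics (FCS), probes the correlations of the many-body state, and for a non-interacting gas it also determines the entanglement entropy [2].

Eisler [3] found by a semiclassical argument that the FCS at the centre and at the edge of a symmetric well is that of the Gaussian unitary ensemble. He left open what happens after release from an anharmonic trap. Rigorous versions of the static limits are due to Bornemann [4] and to Deleporte and Lambert [5]; see also [6]. For smooth potentials, Ref. [5] bounds the errors of the rescaled kernels by $N^{-1}$ in the bulk and $N^{-1/3}$ at the edge. These limits concern windows with a bounded mean number of particles.

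On larger scales, particular observables have been studied. There is a central limit theorem for smooth linear statistics [7], the leading logarithms of the variance and entropy are known [8], and their constant terms have been predicted [9]. For classical matrix ensembles, rates for the counting statistics have been derived from norm estimates of the explicit kernels [10]. For invariant ensembles, uniform convergence of the unfolded kernel is proved in [11]. The dynamics after a quench is studied in [12].

We prove that universality holds for the entire quantum state of any subsystem with $o(N)$ particles, in the bulk or near a simple turning point. The error is controlled by the time that a classical particle at the Fermi energy spends in the subsystem. The subsystem need not be an interval, and far from it the trap may be rough or have further wells. The proof does not approximate the eigenfunctions. For smooth traps it therefore also applies after a quench, wherever the Fermi sea has not folded. The statements about positions hold equally for the Tonks–Girardeau gas, which has the same position distribution [13].

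Let $V$ be locally integrable and bounded below, with $V(x)\to\infty$ as $|x|\to\infty$. For $0<\hbar\le1$ put

$$H=-\hbar^2\partial_x^2+V-\mu,\qquad P=\Pi(H),\qquad \Pi=1_{(-\infty,0]} .$$

Comparison with a square well gives $N=\operatorname{Tr}P\le C/\hbar$. The traps $x^p/p$ of Ref. [3] take this form, with $V=x^p$, $\mu=1$ and $\hbar\asymp1/N$, when lengths are measured in units of the cloud radius.

The reduced density matrix $\rho_A$ of a set $A$ is the gauge-invariant quasi-free state with correlation operator $K_A=1_AP1_A$. The positions in $A$ form the determinantal process with this kernel, and the FCS is generated by

$$\chi(\lambda)=\langle e^{i\lambda N_A}\rangle=\det[1+(e^{i\lambda}-1)K_A].$$

Its cumulants are $\kappa_m=\operatorname{Tr}p_m(K_A)$, where the polynomial $p_m(y)$ is the $m$th cumulant of a Bernoulli variable of mean $y$. The entropy is $S=\operatorname{Tr}\beta(K_A)$, with $\beta(y)=-y\ln y-(1-y)\ln(1-y)$. We write $\|\cdot\|_p$ for Schatten norms and quasi-norms.

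Fix a bounded open interval $I$ and a compact interval $J\subset I$. The two regimes are as follows.

**(B)** *Bulk.* $V\in C^2(\bar I)$ and $V<\mu$ on $\bar I$. We set $V_0(s)=-1$ and $\sigma(x)=\int^x\sqrt{\mu-V}$.

**(E)** *Edge.* $V\in C^3(\bar I)$, and $V-\mu$ has exactly one zero $x_0$ in $\bar I$. It lies in the interior of $J$, and $V'(x_0)>0$. We set $V_0(s)=s$ and
$$\sigma(x)=\operatorname{sgn}(x-x_0)\Big|\tfrac32\int_{x_0}^x\sqrt{|V-\mu|}\Big|^{2/3}.$$

These are the Liouville and Langer variables [14]. In both cases $\sigma'^2V_0(\sigma)=V-\mu$, $\sigma'>0$ and $\sigma\in C^3$. For the last property in case (E), write $V-\mu=(x-x_0)m_1$ and $\sigma=(x-x_0)m_2$. Then $m_1,m_2$ are positive and $C^2$, and $\sigma'^2=m_1/m_2$.

Extend $\sigma$ to a $C^3$ diffeomorphism of $\mathbb R$ with $\sigma'=1$ outside a compact set. Let $Uf=\sqrt{\sigma'}\,f\circ\sigma$, and define

$$L_0=-\hbar^2\partial_s^2+V_0,\qquad P_0=\Pi(L_0),\qquad K_A^0=1_AUP_0U^*1_A .$$

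The kernel of $P_0$ is

$$\frac{\sin((s-s')/\hbar)}{\pi(s-s')}\quad\text{in (B)},\qquad \hbar^{-2/3}K_{\rm Ai}\Big(\frac{s}{\hbar^{2/3}},\frac{s'}{\hbar^{2/3}}\Big)\quad\text{in (E)},$$

where $K_{\rm Ai}(u,v)=\int_0^\infty\operatorname{Ai}(u+y)\operatorname{Ai}(v+y)\,dy$. A superscript $0$ marks quantities computed from $K_A^0$. The error is measured by the time of flight

$$\tau(A)=\int_{A\cap\{V<\mu\}}\frac{dx}{\sqrt{\mu-V}}+\begin{cases}0&\text{in (B)},\\ \hbar^{1/3}&\text{in (E)}.\end{cases}$$

**Theorem 1.** *Assume (B) or (E). For all $0<\hbar\le1$ and all measurable $A\subset J$,*

$$d_{\rm TV}\le\tfrac12\|\rho_A-\rho^0_A\|_1\le\|K_A-K_A^0\|_1\le C\tau(A),\tag{1}$$

*where $d_{\rm TV}$ is the total variation distance between the two point processes on $A$. Moreover,*

$$|\kappa_m-\kappa_m^0|\le C_m\tau(A),\qquad |S-S^0|\le C\tau(A)\ln\Big(2+\frac1{\tau(A)}\Big).\tag{2}$$

*Apart from $m$, the constants depend only on $I$, $J$ and the restriction of $V-\mu$ to $I$. If in case (E) $V-\mu$ has a positive lower bound to the right of $I$, then (1) and (2) hold for all measurable $A\subset[\min J,\infty)$, with constants that may depend on all of $V$.*

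Let $n=(\pi\hbar)^{-1}\int_A\sqrt{(\mu-V)_+}$ be the semiclassical particle number. In the bulk, $\tau\le Cn/N$. At the edge, splitting $A$ at distance $(n\hbar)^{2/3}$ from $x_0$ gives $\tau\le C((n+1)/N)^{1/3}$. The scaling limits of Ref. [3] correspond to intervals with bounded $n$, where $\sigma$ may be linearized.

The first inequality in (1) holds because a position measurement cannot increase the trace distance. The second is due to Bittel, Mele, Eisert and Leone [15] for finitely many modes. We include a short proof.

**Lemma 1.** *If $0\le K,K'\le1$ are of trace class, their quasi-free states satisfy $\|\rho-\rho'\|_1\le2\|K-K'\|_1$.*

*Proof.* Suppose the dimension is finite, and take an orthonormal basis containing a given unit vector $e$. Expectations of normally ordered monomials vanish or are minors of $K$. Their derivatives in the direction $|e\rangle\langle e|$ involve only the compression $K_\perp$ to $e^\perp$. Hence the derivative of $\rho$ is the difference of the states belonging to $1\oplus K_\perp$ and $0\oplus K_\perp$, and has trace norm at most $2$. Now diagonalize $K'-K$ and integrate along the segment from $K$ to $K'$.

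In general, apply this to every finite-dimensional subspace. The corresponding observables form a weakly dense $*$-algebra, so Kaplansky's density theorem gives the claim. ∎

The last inequality in (1) is the main point. In the variable $s=\sigma(x)$, the operator $H$ locally equals $e^gL_0e^g+O(\hbar^2)$ for some function $g$. The factors $e^g$ change the energies by amounts of order one, but they leave the classical Fermi sea unchanged. The next lemma shows that, beyond energies of order $\hbar$, they affect the projection only through a double commutator. Put

$$\Phi(E)=\hbar^2\int_\hbar^\infty\frac{1+t}{t}\,\frac{dt}{E^2+t^2}.\tag{3}$$

**Lemma 2.** *Let $L_0,L$ be any self-adjoint operators. Let $g$ be bounded and self-adjoint, and bounded on the domain of $L_0$ with its graph norm. Set $L_\nu=e^{\nu g}L_0e^{\nu g}$. Fix a vector $f$ and put $q(t)=\|(L_0-it)^{-1}f\|$. Suppose that for $t\ge\hbar$, $0\le\nu\le1$ and $u$ in the domain of $L_0$:*

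*(a) the vectors $(L-it)^{-1}f$, $(L_\nu-it)^{-1}f$ and $(L_\nu-it)^{-1}gf$ have norm at most $Cq(t)$;*

*(b) $|\langle f,[(L-it)^{-1}-(L_1-it)^{-1}]f\rangle|\le C\hbar^2(1+t)t^{-1}q(t)^2$;*

*(c) $|\operatorname{Re}\langle L_\nu u,[L_\nu,g]u\rangle|\le C\hbar^2\|u\|(\|u\|+\|L_\nu u\|)$.*

*Then $|\langle f,[\Pi(L)-\Pi(L_0)]f\rangle|\le C'\langle f,\Phi(L_0)f\rangle$, where $C'$ depends only on $C$.*

*Proof.* As is usual for sharp Weyl laws (see [5]), we smooth the step on the scale $\hbar$. Let

$$F(E)=\frac12-\frac1\pi\Big[2\arctan\frac E\hbar-\arctan\frac E{2\hbar}\Big].$$

The $1/E$ tails cancel, so $|F-\Pi|\le C\hbar^2/(E^2+\hbar^2)$. By (a), replacing $\Pi$ with $F$ costs $C\hbar^2q(\hbar)^2$. This is bounded by the contribution of $\hbar\le t\le2\hbar$ to (3). Since

$$\arctan(E/\epsilon)=\int_\epsilon^\infty\operatorname{Re}\frac1{E-it}\,dt,$$

assumption (b) gives the required bound for $F(L)-F(L_1)$.

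It remains to compare $F(L_1)$ with $F(L_0)$. Let $R=(L_\nu-it)^{-1}$. From $\partial_\nu L_\nu=gL_\nu+L_\nu g$ and $\partial_t(tR)=R+itR^2$ we get

$$\partial_\nu R=-(gR+Rg+2itRgR)=-\partial_t\big[t(gR+Rg)\big]+it\,[R,[R,g]].\tag{4}$$

Take the real part of the expectation in $f$ and integrate over $t$ and $\nu$. The total derivative contributes nothing at infinity, because $tL_\nu/(L_\nu^2+t^2)$ is bounded by $1/2$ and tends strongly to zero. The boundary terms at $\hbar$ and $2\hbar$ combine to a multiple of $\operatorname{Re}\langle gf,F_1(L_\nu)f\rangle$, where

$$F_1(E)=\frac{2\hbar E}{E^2+\hbar^2}-\frac{2\hbar E}{E^2+4\hbar^2},\qquad |F_1(E)|\le\frac{2\hbar^2}{E^2+\hbar^2}.$$

By (a), this is again at most $C\hbar^2q(\hbar)^2$.

For the last term of (4), put $\Gamma=[L_\nu,g]$ and consider the Hermitian form $\mathfrak b(v,u)=\langle L_\nu v,\Gamma u\rangle+\langle\Gamma v,L_\nu u\rangle$. Expanding the commutators gives

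$$\langle f,[R,[R,g]]f\rangle=\mathfrak b(R^{*2}f,R^2f).$$

We have $\|(L_\nu\pm it)u\|^2=\|L_\nu u\|^2+t^2\|u\|^2$. Hence (c) and polarization give

$$|\mathfrak b(v,u)|\le C\hbar^2\,\frac{1+t}{t^2}\,\|(L_\nu+it)v\|\,\|(L_\nu-it)u\|.$$

By (a), the expectation of the last term of (4) is at most $C\hbar^2(1+t)t^{-1}q(t)^2$. Its integral over $t\ge\hbar$ is $C\langle f,\Phi(L_0)f\rangle$. ∎

We apply the lemma to the model operator $L_0$ and to $L=U^*HU$, with

$$w=\sigma'\circ\sigma^{-1},\qquad g=\ln w\in C_c^2(\mathbb R).$$

Until the end of the proof of Theorem 1 we identify sets with their images under $\sigma$. The vector $f$ is any function supported in $J$.

On $I$ we have $L=-\hbar^2w^{1/2}\partial w\partial w^{1/2}+w^2V_0$. Thus $L$, all $L_\nu$, and the Dirichlet realization $L_D$ of $L_0$ on $I$ act there as

$$M=-\hbar^2\partial a\partial+aV_0+\hbar^2r,\tag{5}$$

with $a>0$, with $a$ and $1/a$ bounded in $C^2$, and with $r$ real and bounded. For real $\psi\in C_c^1(I)$, integration by parts in $\operatorname{Re}\langle\psi^2u,Mu\rangle$ yields

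$$\|\hbar\psi u'\|^2\le C\|u\|\,(\|u\|+\|\psi Mu\|).\tag{6}$$

For $M=L_\nu$, formula (5) holds on all of $\mathbb R$ with $a=e^{2\nu g}$, so $\psi$ may have any compact support.

To check (a), let $M,\tilde M$ be two of these operators and let $\psi\in C_c^2(I)$ be real. Then

$$\tilde M(\psi u)=(\tilde a/a)\,\psi Mu+\hbar^2(c_1u'+c_0u),$$

with bounded $c_0,c_1$ supported in $\operatorname{supp}\psi$. By (6), $\|(\tilde M+it)\psi u\|\le C\|(M+it)u\|$ for $t\ge\hbar$. Taking adjoints,

$$\|(M-it)^{-1}\psi f\|\le C\|(\tilde M-it)^{-1}f\|.\tag{7}$$

Choose a real $\zeta\in C_c^\infty(I)$ equal to $1$ near $J$. Then (7), with $\tilde M=L_0$ and $\psi=\zeta$ or $\zeta g$, is (a).

To check (b), put $u=(L-it)^{-1}f$ and $v=(L_1+it)^{-1}f$. Since $\zeta f=f$, the matrix element in (b) equals $\langle v,(L_1\zeta-\zeta L)u\rangle$. Choose a real $\eta\in C_c^\infty(I\setminus J)$ equal to $1$ near $\operatorname{supp}\zeta'$. Both $L$ and $L_1$ have $a=w^2$, so

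$$L_1\zeta-\zeta L=\eta[L_1,\zeta]+O(\hbar^2)\tag{8}$$

in operator norm. Also $(L_1+it)\eta v=[L_1,\eta]v$, because $\eta f=0$. The matrix element is therefore at most

$$t^{-1}\|[L_1,\eta]v\|\,\|[L_1,\zeta]u\|+C\hbar^2\|u\|\,\|v\|.\tag{9}$$

Outside $J$ we have $Lu=itu$ and $L_1v=-itv$. By (6), the two commutator norms are at most $C\hbar\sqrt{1+t}$ times $\|v\|$ and $\|u\|$, respectively. Together with (a), this gives (b).

To check (c), note that $[L_\nu,g]=-\hbar^2(2b\,\partial+b')$ with $b=ag'\in C_c^1$. The term containing $b'$ satisfies (c) directly. For the other term, integration by parts gives

$$2\operatorname{Re}\langle L_\nu u,bu'\rangle=\hbar^2\!\int g''|au'|^2-\int(abV_0)'|u|^2+2\hbar^2\operatorname{Re}\!\int rb\,\bar uu' .$$

By (6), this is at most $C\|u\|(\|u\|+\|L_\nu u\|)$ in modulus, as required.

Lemma 2 now gives the operator inequality

$$\pm D\le CB,\qquad D=1_A[\Pi(L)-P_0]1_A,\qquad B=1_A\Phi(L_0)1_A.\tag{10}$$

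Here $D$ is unitarily equivalent to $K_A-K_A^0$. It follows that $D=B^{1/2}YB^{1/2}$ with $\|Y\|\le C$, and hence $\|D\|_p\le C\|B\|_p$ for every $p>0$. We claim that

$$\|B\|_1\le C\tau(A),\qquad\|B\|_{3/4}\le C.\tag{11}$$

Consider first the *bulk*. The local spectral density of $L_0$ is $e(s,E)=(2\pi\hbar)^{-1}(E+1)^{-1/2}$ for $E>-1$, and zero below. Thus $e(s,E)\le C\hbar^{-1}|E-V_0(s)|^{-1/2}$, which implies

$$\int\frac{e(s,E)\,dE}{E^2+t^2}\le\frac{C}{\hbar t\sqrt{|V_0(s)|+t}}.\tag{12}$$

On $J$ we have $|V_0|+t\ge c|V_0|(1+t)$. Inserting (12) in (3) gives

$$\operatorname{Tr}B\le C\hbar\int_\hbar^\infty\frac{\sqrt{1+t}}{t^2}\,dt\int_A\frac{ds}{\sqrt{|V_0(s)|}}\le C\tau(A).\tag{13}$$

At the *edge*, $e(s,E)=\hbar^{-4/3}\operatorname{Ai}^2((s-E)/\hbar^{2/3})$. Since $\operatorname{Ai}^2(u)\le C|u|^{-1/2}$, estimate (12) still holds, and (13) applies to $A\cap\{s<0\}$. In the forbidden part, (12) shows that $t\ge1$ contributes $O(\hbar)$. For $t\le1$ we use the decay of $\operatorname{Ai}$ on the positive axis, which gives

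$$\int_0^\infty e(s,E)\,ds\le C\hbar^{-1}\big(\hbar^{1/3}+|E|^{1/2}\big).$$

The remaining contribution is then at most $C\hbar\int_\hbar^1(\hbar^{1/3}t^{-2}+t^{-3/2})\,dt\le C\hbar^{1/3}$. This proves the first bound in (11).

For the second bound, (7) gives $B\le C1_A\Phi(L_D)1_A$. By Sturm's oscillation and separation theorems and the location of the zeros of $\sin$ or $\operatorname{Ai}$, the number of eigenvalues of $L_D$ below $E$ is

$$\frac1{\pi\hbar}\int_I\sqrt{(E-V_0)_+}\,ds+O(1),$$

uniformly in $E$. So for $t\ge\hbar$ at most $C\min(t,\sqrt t)/\hbar$ of them lie in $[-t,t]$. From (3), $\Phi(E)\le C(y^{-3/2}+\hbar y^{-1})$ with $y=1+|E|/\hbar$. Summing over $t=2^j\hbar$, $j\ge0$, we obtain

$$\operatorname{Tr}\Phi(L_D)^{3/4}\le C\sum_t\Big[(\hbar/t)^{1/8}+\hbar^{1/2}\min(t^{1/4},t^{-1/4})\Big]\le C.$$

This proves (11), and therefore

$$\|D\|_1\le C\tau(A),\qquad\|D\|_{3/4}\le C.\tag{14}$$

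In particular (1) holds for $A\subset J$.

Next we allow $A$ to meet the half-line $Q=(\max J,\infty)$, under the additional hypothesis of the theorem. Let $\varphi$ be an occupied eigenfunction, and let $\psi$ be a smooth step supported where $V-\mu\ge c>0$. Testing the eigenvalue equation against $\psi^2\varphi$ gives $c\|\psi\varphi\|^2\le\hbar^2\|\psi'\varphi\|^2$. Three iterations with nested steps give $\|1_Q\varphi\|\le C\hbar^3$. Since $N\le C/\hbar$,

$$\|1_QP\|=O(\hbar^2).\tag{15}$$

So the part of $A$ in $Q$ adds to $K_A$ an operator of rank at most $2N$ and norm $O(\hbar^2)$. Its trace norm is $O(\hbar)$ and its $3/4$-quasi-norm is bounded.

For the model, $1_QP_0$ has the singular values of the kernel $\operatorname{Ai}(u_0+u+v)$ on $L^2(0,\infty)$, where $u_0\asymp\hbar^{-2/3}$. The formula $2\pi\operatorname{Ai}(u)=\int_{\operatorname{Im}z=1}e^{i(z^3/3+zu)}dz$ writes this kernel as an integral of rank-one operators, whence $\|1_QP_0\|_1\le Ce^{-u_0}$. Also $\|P_01_{J\cup Q}\|_2\le C\hbar^{-1/2}$. By Hölder's inequality, the addition to $K_A^0$ is $O(\hbar^{-1/2}e^{-u_0})$ in the $2/3$-quasi-norm. Hence (14) persists.

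Finally we deduce (2) from (14). Let $\mathcal N(y,K)$ count the eigenvalues of $K$ above $y$, so that $S=\int_0^1\beta'(y)\mathcal N(y,K_A)\,dy$. Pass from $K_A$ to $K_A^0$ by adding the rank-one spectral components of their difference one at a time, and let $d_i$ be the norms of these components. By interlacing, step $i$ changes $\mathcal N$ on $(0,\infty)$ by a function of modulus at most $1$ and $L^1$ norm at most $d_i$. Therefore

$$|S-S^0|\le C\sum_id_i\ln(1+1/d_i)\le4C\,\|D\|_1\ln\Big(1+\frac{\sum_id_i^{3/4}}{\|D\|_1}\Big).$$

The second step uses $\ln(1+1/d)\le4\ln(1+d^{-1/4})$ and Jensen's inequality. With (14), this is the entropy bound. The same argument with the bounded function $p_m'$ in place of $\beta'$ gives the cumulant bound. This completes the proof of Theorem 1. ∎

We now ask how far the estimate can be improved. As a bound uniform in the Fermi level, $\|K_A-K_A^0\|_1\le C\tau$ is sharp in both regimes. Indeed, a fixed small interval of values of $\mu$ contains $O(1/\hbar)$ levels, so it contains a gap of length $c\hbar$ on which $P$ is constant. In the bulk, $\partial_\mu\kappa_1^0=\tau/2\pi\hbar$. At the edge, for $A=[x_1,\infty)$ with $x_1\in J$ and $x_1\le x_0$,

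$$\partial_\mu\kappa_1^0=\hbar^{-2/3}|\partial_\mu\sigma(x_1)|\,K_{\rm Ai}(u,u)\asymp\tau/\hbar,\qquad u=\sigma(x_1)/\hbar^{2/3}.$$

Hence $|\kappa_1-\kappa_1^0|\ge c\tau$ near one end of the gap. This does not exclude a better edge rate for a specially tuned $\mu$. In the bulk no tuning helps, even for position measurements alone.

**Theorem 2.** *Assume (B), let $V\in C^\infty(\mathbb R)$, and suppose that $V-\mu$ has exactly two zeros, both simple. There is $c>0$ with the following property. Let $A\subset J$ be a fixed closed interval of length $\ell$, and let $\sigma_\hbar:A\to\mathbb R$ be any continuous, strictly increasing maps. Then the total variation distance between the image of the particles in $A$ and the unit-density sine process on $\sigma_\hbar(A)$ satisfies*
$$\liminf_{\hbar\to0}d_{\rm TV}\ge c\ell .$$

*Proof.* Let $\Theta$ be a fixed smooth monotone step, rescaled so as to rise from $0$ to $1$ across $A$. The twist $Z=\prod_je^{2\pi i\Theta(x_j)}$, of the kind introduced in [16], depends only on the particles in $A$.

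We use Theorem 1 of [7]. Under the present hypotheses it states that, for real $f\in C_c^\infty$, the centred sum $\sum_jf(x_j)$ converges in law to a Gaussian of variance $\Sigma^2=\sum_{k\ge1}k|\hat f_k|^2$. Here $\hat f_k$ are the Fourier coefficients of $f(x(\theta))$, where $x(\theta)$ is the classical orbit of energy $\mu$, started at the right turning point, with its period rescaled to $2\pi$. By (15), we may cut $\Theta$ off beyond the cloud and apply this result.

The orbit crosses the midpoint of $A$ at angles $\pm\theta_A$, with $\theta_A$ in a compact subset of $(0,\pi)$. Thus

$$\hat\Theta_k=\frac{\sin k\theta_A}{\pi k}+O(\ell),\qquad|\hat\Theta_k|\le\frac C{\ell k^2}.$$

Using the first formula for $k\le1/\ell$ and the second otherwise, we get $2\pi^2\Sigma^2=\ln(1/\ell)+O(1)$. In the trap, therefore, $|\langle Z\rangle|\to e^{-2\pi^2\Sigma^2}\ge c\ell$.

For the sine process $\{u_j\}$, extend $\tilde\Theta=\Theta\circ\sigma_\hbar^{-1}$ by $0$ and $1$, and put $G(u)=\tilde\Theta(u+\frac12)-\tilde\Theta(u)\ge0$. The sum $X=\sum_jG(u_j)$ has mean $\frac12$ and variance at most $\int G^2\le\frac12\max G$. Translation invariance gives $\mathbb EZ=\mathbb E[Ze^{2\pi iX}]$, so

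$$2|\mathbb EZ|\le\mathbb E|1+e^{2\pi iX}|\le\pi\sqrt{2\max G}.$$

Along a subsequence with $\max G\to0$, the two expectations of $Z$ thus differ by at least $c\ell-o(1)$, which gives the claim.

Along a subsequence with $\max G$ bounded below, some subinterval of $A$ of length bounded below has an image of length at most $\frac12$. The sine process leaves this image empty with probability at least $\frac12$. In the trap the mean count is at least $c/\hbar$ by (1), and the variance does not exceed the mean, so the probability of no particle tends to zero. Then $\liminf d_{\rm TV}\ge\frac12$. ∎

We turn to the dynamical question of Ref. [3]. Let $V$ be smooth, with $|V^{(j)}|\le C_j(1+|x|)^p$ and $V\ge c|x|^p-C$ for some $p>0$. Let $\mu>\min V$ be a regular value of $V$. At time zero the trap is replaced by a smooth potential $V_1$ whose derivatives of order at least two are bounded. Release is the case $V_1=0$. At time $T$ the correlation operator is

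$$P_T=e^{-iTH_1/\hbar}Pe^{iTH_1/\hbar},\qquad H_1=-\hbar^2\partial_x^2+V_1 .$$

Let $h=\xi^2+V-\mu$, let $\Psi_T$ be the flow of $\xi^2+V_1$, and let $\Omega_T=\Psi_T\{h\le0\}$ be the evolved Fermi sea.

**Theorem 3.** *Under these assumptions, fix $T$. Suppose there are smooth real functions $\phi,W$ such that, for $x\in I$,*

$$(x,\xi)\in\Omega_T\iff(\xi-\phi'(x))^2+W(x)\le0,\tag{16}$$

*and such that $W$ satisfies (B) or (E) in place of $V-\mu$. Define $\sigma$ and $\tau$ from $W$. Then (1) and (2) hold for $\tilde P=e^{-i\phi/\hbar}P_Te^{i\phi/\hbar}$ and all measurable $A\subset J$, with $\tau$ replaced by $\tau+\hbar\ln(2/\hbar)$. The constants are independent of $\hbar$ and $A$. In case (E), sets $A\subset[\min J,\infty)$ are allowed if $\Omega_T\subset\{x\le x_0\}$.*

*If $V$ is convex and $V_1=0$, these hypotheses hold for every $T$, on every compact interval inside the cloud and, up to reflection, around both edges.*

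The phase $\phi$ has no effect on the positions, the FCS or the entropy.

*Proof.* Let $\operatorname{Op}$ denote Weyl quantization. We use the following standard facts, with errors in operator norm.

- Symbols that are bounded together with all their derivatives give uniformly bounded operators, and $\operatorname{Op}(a)\operatorname{Op}(b)=\operatorname{Op}(ab+\frac{\hbar}{2i}\{a,b\})+O(\hbar^2)$ [17, Ch. 7].
- For $k_0\in C_c^\infty(\mathbb R)$, $k_0(H)=\operatorname{Op}(k_0\circ h)+O(\hbar^2)$ [17, Ch. 8].
- Take a real Hamiltonian whose derivatives of order at least two are bounded. Over a fixed time, its quantum evolution transports a symbol in $C_c^\infty$ along the classical flow, with error $O(\hbar^2)$ [18].

Modify $\phi$ and $W$ away from $\bar I$ so that $\phi$ has compact support and $W=x^2$ at infinity. Put $H_W=-\hbar^2\partial_x^2+W$. Choose a smooth nondecreasing $k$ with $k(E)=E$ for $E\le\frac12$ and $k(E)=1$ for $E\ge2$. We now apply Lemma 2 to the bounded operators

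$$L_0=k(H_W),\qquad L=e^{-i\phi/\hbar}e^{-iTH_1/\hbar}\,k(H)\,e^{iTH_1/\hbar}e^{i\phi/\hbar}.$$

They satisfy $\Pi(L_0)=\Pi(H_W)$ and $\Pi(L)=\tilde P$. Since $H$ and $H_W$ are bounded below, the facts above apply to $k-1$. The gauge factor is the evolution generated by $\phi(x)$. Hence $L_0=\operatorname{Op}(l_0)+O(\hbar^2)$ and $L=\operatorname{Op}(l)+O(\hbar^2)$, where

$$l_0=k(\xi^2+W),\qquad l=k\circ h\circ\Psi_{-T}(x,\xi+\phi'(x)).$$

Both symbols equal $1$ outside a compact set. Over $I$ they have the same sign by (16), and they vanish to first order on the same curve. So $l/l_0$ is smooth and positive there. With $\zeta,\eta$ as before, we can therefore choose a real $\gamma\in C_c^\infty(\mathbb R^2)$ such that $l=e^{2\gamma}l_0$ for $x$ near $\operatorname{supp}\zeta$.

Take $g=\operatorname{Op}(\gamma)$. The operator $\operatorname{Op}(e^{2\nu\gamma}l_0)$ solves $\partial_\nu X=gX+Xg$ up to $O(\hbar^2)$, so Gronwall's inequality gives

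$$L_\nu=\operatorname{Op}(e^{2\nu\gamma}l_0)+O(\hbar^2).$$

For $f$ supported in $J$, the hypotheses of Lemma 2 follow from the product formula:

- For each of the pairs $(M,\psi)=(L,\zeta),(L_\nu,1),(L_\nu,g)$ we have $L_0\psi=XM+O(\hbar)$ with $X$ uniformly bounded. This gives (7) with $\tilde M=L_0$, hence (a).
- Relation (8) holds, and $[L_1,\zeta]$ and $[L_1,\eta]$ are $O(\hbar)$. So (9) gives (b).
- We have $[L_\nu,[L_\nu,g]]=O(\hbar^2)$, which is (c).

Let $D_1=1_A[\tilde P-\Pi(H_W)]1_A$. Since $\Phi(k(E))\le\Phi(E)+\Phi(\frac12)$, the lemma gives

$$\pm D_1\le C\,1_A\Phi(H_W)1_A+C\hbar^2\ln(2/\hbar).$$

By the static estimate (7) for the trap $W$, the first operator on the right obeys the bounds (11). Compress the inequality to the range of $D_1$, which has dimension $O(1/\hbar)$. This yields

$$\|D_1\|_1\le C\big(\tau+\hbar\ln(2/\hbar)\big),\qquad\|D_1\|_{3/4}\le C.$$

Adding (14) for the trap $W$, we obtain (1) and (2) as before.

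For the half-line we only need (15) for $P_T$. Write $P=k_0(H)P$, with $k_0\in C_c^\infty$ vanishing above a small positive energy. The transported symbol $k_0\circ h\circ\Psi_{-T}$ vanishes for $x$ near $\bar Q$, so $\|1_QP_T\|=O(\hbar^2)$.

Finally let $V$ be convex and $V_1=0$. Then $\Omega_T=\{h_T\le0\}$ with $h_T=\xi^2+V(x-2T\xi)-\mu$. This function is convex and $\partial_\xi^2h_T\ge2$. For $x$ inside the cloud it has two simple zeros $\xi_\pm(x)$, and (16) holds with

$$\phi'=\tfrac12(\xi_++\xi_-),\qquad W=-\tfrac14(\xi_+-\xi_-)^2 .$$

At the right end $x_0$ we have $\partial_\xi h_T=0$ and $\partial_xh_T\ne0$. By the Morse lemma the boundary is locally $x=x_0-y^2$, $\xi=\Xi(y)$, with $\Xi'(0)\neq0$. Every smooth even function is a smooth function of $y^2$ [19], so $\Xi(y)=\Xi_0(y^2)+y\,\Xi_1(y^2)$ with $\Xi_0,\Xi_1$ smooth. Then $\phi'=\Xi_0(x_0-x)$ and $W=(x-x_0)\,\Xi_1(x_0-x)^2$ extend smoothly across $x_0$, and $W'(x_0)>0$. This is case (E). ∎

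In conclusion, under the local hypotheses (B) or (E), no measurement on a subsystem with $o(N)$ particles can asymptotically distinguish the unfolded trapped gas from the sine-kernel or Airy-kernel state. The reason is that, up to an error set by the time of flight, the reduced state depends only on the shape of the Fermi sea above the subsystem. The same mechanism gives the universality of the FCS at any fixed time after release from a smooth convex trap of power-law growth, including all the potentials $x^p/p$ of Ref. [3].

Several cases remain outside these results. The constants in Theorem 3 may depend on $T$, so times growing with $N$ are not covered. Neither are regions where the Fermi sea has split into several momentum intervals, or degenerate turning points. Lemma 2 makes no reference to the form of the kinetic energy, and it may also be useful for trapped fermions on a lattice.

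---

[1] L. W. Cheuk *et al.*, Phys. Rev. Lett. **114**, 193001 (2015).

[2] I. Klich and L. Levitov, Phys. Rev. Lett. **102**, 100502 (2009); P. Calabrese, M. Mintchev and E. Vicari, EPL **98**, 20003 (2012).

[3] V. Eisler, Phys. Rev. Lett. **111**, 080402 (2013), arXiv:1304.1413.

[4] F. Bornemann, arXiv:1104.0153.

[5] A. Deleporte and G. Lambert, arXiv:2109.02121.

[6] D. S. Dean, P. Le Doussal, S. N. Majumdar and G. Schehr, Phys. Rev. A **94**, 063622 (2016).

[7] A. Deleporte and G. Lambert, arXiv:2304.12275.

[8] A. Deleporte and G. Lambert, arXiv:2405.07796; P. Ma and D. Zheng, arXiv:2610.29076.

[9] J. Dubail, J.-M. Stéphan, J. Viti and P. Calabrese, SciPost Phys. **2**, 002 (2017); N. R. Smith, P. Le Doussal, S. N. Majumdar and G. Schehr, arXiv:2008.01045.

[10] E. S. Meckes and M. W. Meckes, arXiv:1507.05876; M. Cai and K. Taljan, arXiv:2506.23417; M. Cai, arXiv:2508.21274.

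[11] K. Schubert and M. Venker, arXiv:1505.07664.

[12] D. S. Dean, P. Le Doussal, S. N. Majumdar and G. Schehr, EPL **126**, 20006 (2019); J. M. Luck and P. L. Krapivsky, arXiv:2607.18007.

[13] M. Girardeau, J. Math. Phys. **1**, 516 (1960).

[14] F. W. J. Olver, *Asymptotics and Special Functions* (Academic Press, 1974), Chs. 6 and 11.

[15] L. Bittel, A. A. Mele, J. Eisert and L. Leone, arXiv:2409.17953, Theorem 1.

[16] E. Lieb, T. Schultz and D. Mattis, Ann. Phys. **16**, 407 (1961).

[17] M. Dimassi and J. Sjöstrand, *Spectral Asymptotics in the Semi-Classical Limit* (Cambridge University Press, 1999).

[18] A. Bouzouina and D. Robert, Duke Math. J. **111**, 223 (2002).

[19] H. Whitney, Duke Math. J. **10**, 159 (1943).
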